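# Linear Exit Times Without Boundary Conditions: A Smoothed Analysis of Gradient Descent with Random Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent leaves an $\epsilon$-neighborhood of a nondegenerate saddle point in $\mathcal O(\log\epsilon^{-1})$ iterations if it arrives with a large enough projection on the unstable subspace. Nothing forces it to arrive that way, and a cascade of saddles can delay it for a time exponential in the dimension $n$. This paper shows that two very small changes remove the obstruction.

Let $f$ have an $L$-Lipschitz gradient, a Lipschitz Hessian and a bounded sublevel set. Add to $f$, once, a polynomial of degree four with truncated Gaussian coefficients of small size $\sigma$. Run gradient descent on the sum, with exact gradients and independent step sizes that are uniform on an interval of relative width $w$ inside $(0,1/(4L)]$. With high probability over the polynomial, two statements hold for **every** non-stationary initial point in the sublevel set, each with high probability over the step sizes. First, a trajectory starting on the boundary of a small $\epsilon$-ball around any nondegenerate saddle exits in $\mathcal O(\log\epsilon^{-1})$ iterations, with a prefactor polynomial in $n$. Second, an $\epsilon$-second-order stationary point is reached in $\tilde{\mathcal O}(n^{10}\epsilon^{-2})$ iterations, with no Morse, analyticity or strict-saddle assumption. The bounds are polylogarithmic in $1/\sigma$ and $1/w$. Both statements fail if either change is dropped, or if the degree is lowered to two.

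*Keywords:* Exit-time analysis; Gradient descent; Non-convex optimization; Smoothed analysis.

*2010 Math Subject Classification:* 90C26; 65K05; 93B05; 60B20

## 1. Introduction

On a smooth function, gradient descent finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations. For a convex function this essentially settles the matter. For a non-convex function the point may be close to a saddle, and the running time then depends on how long the trajectory stays there.

Dixit, Gürbüzbalaban and Bajwa [1] studied this exit time for a trajectory that starts on the sphere of radius $\epsilon$ around a nondegenerate saddle. They call an exit time *linear* if it is $\mathcal O(\log\epsilon^{-1})$. They obtain linear exit times under a *boundary condition*, namely a lower bound on the projection of the starting point on the unstable subspace of the Hessian. How the trajectory reached the sphere is outside the scope of their work.

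A global guarantee needs exactly that missing part. Random initialization controls the arrival at the first saddle, but later arrivals are decided by the function. The examples of Du et al. [3] make each arrival worse than the last, and the total time is exponential.

We ask whether such behavior is robust. Can an adversary who chooses the function and the initial point still delay gradient descent, if the low-order digits of a few coefficients of the function and of the step sizes are random? We prove that no super-polynomial delay survives. The adversary may even choose the initial point after seeing the perturbed function, provided its gradient is not super-exponentially small.

### 1.1 Relation to prior work

The closest work on exit times is [1]. Its sequel [2] tests a boundary condition during the run and takes a second-order step when the test fails. Stable manifold arguments show that gradient descent avoids strict saddles from almost every initial point [4], also with varying step sizes [5], but they give no time bound. Polynomial bounds for randomly initialized gradient descent are known for particular models, such as phase retrieval [6] and dictionary learning [7].

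General polynomial bounds use randomness that acts directly along directions of negative curvature. It is either injected [8, 9, 10, 11] or assumed to be present in stochastic gradients [12]. Several of these bounds are nearly independent of the dimension, and in that respect they are much stronger than ours. A random step size is a far weaker source of randomness. It moves the iterate only along the gradient, which is essentially tangent to the stable manifold when the trajectory is stuck.

Chen, Li and Lu [13] combine random step sizes with random coordinate selection. Under nondegeneracy assumptions they prove almost sure saddle avoidance from every non-saddle initial point, without a rate. We have not found in the literature a polynomial bound, for a general function class, for a method whose every step is a short multiple of the exact negative gradient.

Several of our tools come from elsewhere. The framework is the smoothed analysis of Spielman and Teng [14]. Treating noise as a control and studying the rank of the end-point map is standard in control theory and for Markov chains [15, 16]. The genericity of accessibility goes back to Lobry [17]. Polynomial interpolation along orbits, combined with a discretization of the initial point, was used by Kaloshin and Hunt [18]. The comparison of two trajectories, and the conversion of displacement into descent, follow Jin et al. [9, 10].

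### 1.2 Our contributions

All results below hold under Assumptions A1–A4 of Section 2: a smooth function with a bounded sublevel set, a small random quartic perturbation, and random step sizes.

First, we prove a transversality estimate that is uniform over all non-stationary points and all hyperplanes (Theorem 3.5). It says that varying one of the next two step sizes moves the trajectory across the hyperplane. This is the main new ingredient. In [1] the variation of the Hessian along a trajectory is an error term, whereas here it is what makes escape possible.

Second, we bound the exit time from a small ball around any point of negative curvature, with no condition on the unstable projection (Theorem 3.8). At a nondegenerate saddle, the exit time is linear from every boundary point in the sublevel set.

Finally, we bound the time to reach an approximate second-order stationary point (Theorem 3.9). The bound does not depend on the number or arrangement of the saddles. It remains polynomial when the perturbation and the variation of the step size are exponentially small in $n$.

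| Reference | Randomness | Initial point | Result |
|---|---|---|---|
| [1] | none | large unstable projection | linear exit time at one Morse saddle |
| [4, 5] | initial point | almost every | avoidance, no rate |
| [3] | initial point | random | exponential lower bound |
| [9, 10] | isotropic noise during the run | every | $\tilde{\mathcal O}(\epsilon^{-2})$ iterations |
| [13] | coordinates and step sizes | every non-saddle | avoidance, no rate |
| This work | one quartic, scalar step sizes | every non-stationary | linear exit time; $\tilde{\mathcal O}(n^{10}\epsilon^{-2})$ iterations |

*Table 1. Comparison with related work.*

### 1.3 Notation

Vector norms are Euclidean and matrix norms are operator norms. The closed ball of radius $r$ around $x$ is $\mathcal B_r(x)$, and $\mathcal B_r=\mathcal B_r(0)$. The identity matrix is $\mathbf I$. The letter $C$ denotes absolute constants that may change from line to line, and $\tilde{\mathcal O}$ hides logarithmic factors.

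## 2. Problem formulation

We study the iteration
$$x_{k+1}=x_k-\alpha_k\nabla F(x_k),\qquad F=f+p, \tag{2.1}$$
where $f$ is given and $p$ is drawn once. The exit time from $\mathcal B_\epsilon(\bar x)$ is
$$K_{exit}=\inf\{k\ge1:\ \|x_k-\bar x\|>\epsilon\}.$$
A point $x$ is *$\epsilon$-second-order stationary* if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2F(x))\ge-\sqrt\epsilon$.

If $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz, replacing $f$ by $M^2L^{-3}f(Lx/M)$ makes both constants equal to one. We use these units throughout.

### 2.1 Assumptions

**A1.** *For some $R\ge1$, the function $f$ is $\mathcal C^2$ near $\mathcal B_{2R}\subset\mathbb R^n$. On $\mathcal B_{2R}$, $\|\nabla^2f\|\le1$ and $\nabla^2f$ is $1$-Lipschitz.*

**A2.** *For some $c\ge f_{\min}:=\min_{\mathcal B_{2R}}f$, the set $\{x\in\mathcal B_{2R}:f(x)\le c+2\}$ lies in $\mathcal B_R$.*

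**A3.** *The perturbation is $p(x)=\sigma\sum_{|\mu|\le4}\xi_\mu x^\mu$ with $0<\sigma\le\sigma_0:=(4000\,n^4R^4)^{-1}$. The vector $(\xi_\mu)$ is standard Gaussian, conditioned on $\sum_\mu|\xi_\mu|\le10n^4$.*

**A4.** *The step sizes are independent of each other and of $p$, and are uniform on $I=[(1-w)\alpha,\alpha]$, where $0<\alpha\le\frac14$ and $0<w\le\frac12$.*

Every coercive function with Lipschitz gradient and Hessian satisfies A1 and A2, for any $c\ge\min f$, once $R$ is large. There are at most $5n^4$ monomials in A3, so by Markov's inequality the conditioning event has probability at least $1/2$.

Fix a failure probability $\delta\in(0,1)$ for the perturbation. We write $g=\nabla F$ and $H=\nabla^2F$, and set
$$\Lambda=\log\frac1{\sigma w\alpha\delta},\qquad \ell(x)=\max\Big\{0,\log\frac1{\|g(x)\|}\Big\},$$
$$\mathcal D=\{x\in\mathcal B_{2R}:F(x)\le c+1\},\qquad \Delta=c+2-f_{\min}.$$
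By A3, $\Lambda\ge\max\{1,\log n,\log R\}$.

**Proposition 2.1.** *Under A1–A4 the following hold.*

1. *On $\mathcal B_{2R}$, $p$ and its first three derivatives have norm at most $\sigma/\sigma_0\le1$. Hence $\|H\|\le2$ and $H$ is $2$-Lipschitz there. Also $\|g\|\le4R$ on $\mathcal B_{2R}$ and $\|g\|\le3R$ on $\mathcal B_R$.*
2. *We have $\{x\in\mathcal B_{2R}:f(x)\le c\}\subset\mathcal D\subset\mathcal B_R$. The oscillation of $F$ on $\mathcal D$ is at most $\Delta$, and $2\le\Delta\le2R^2$.*
3. *For $x\in\mathcal B_R$ and $s\in I$, the point $x^s=x-sg(x)$ lies in $\mathcal B_{2R}$ and satisfies*
$$F(x^s)\le F(x)-\tfrac\alpha4\|g(x)\|^2,\qquad\|g(x^s)\|\ge\tfrac12\|g(x)\|.\tag{2.2}$$
*In particular, trajectories starting in $\mathcal D$ remain in $\mathcal D$.*

*Proof.* Each monomial and its first three derivatives are bounded by $24(2R)^4$ on $\mathcal B_{2R}$, which gives the bound on $p$. By A2, $f$ has a minimizer in $\mathcal B_R$, and its gradient vanishes there. This gives the bounds on $g$. It also gives $\Delta\le\frac12(2R)^2$, because $f>c+2$ just outside $\mathcal B_R$. The rest of part 2 follows from $|p|\le1$. Part 3 follows from $\alpha/2\le s\le1/4$, the descent lemma and $\|H\|\le2$. ∎

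Thus the matrices $\mathbf I-sH(x)$ have their eigenvalues in $[\frac12,\frac32]$.

For $0<\zeta\le\gamma$, call $\bar x\in\mathcal B_R$ **$(\gamma,\zeta)$-unstable** if $H(\bar x)$ has an eigenvalue at most $-\gamma$ and none in $(-\gamma,-\gamma+\zeta)$. A saddle whose Hessian eigenvalues all have modulus at least $\beta$ is $(\beta,\beta)$-unstable. Some gap is always available.

**Proposition 2.2.** *If $\bar x\in\mathcal B_R$ and $\lambda_{\min}(H(\bar x))\le-\gamma_0<0$, then $\bar x$ is $(\gamma,\gamma_0/(2n))$-unstable for some $\gamma\ge\gamma_0/2$.*

*Proof.* Divide $(-\gamma_0,-\gamma_0/2)$ into $n$ equal open intervals. Together they contain at most $n-1$ eigenvalues, so one of them contains none. ∎

## 3. Gradient trajectories with random step sizes around strict saddle points

### 3.1 Intuition behind the escape

Take $F(y,z)=\frac12y^2-\frac12z^2+\sigma y^2z$. When $\sigma=0$, the stable manifold is the line $z=0$, and a step of any length stays on it. When $\sigma\neq0$, it bends into a curve close to a parabola. The possible next iterates fill a straight segment, which cannot lie in a parabola. A random step size therefore produces a small transverse displacement. The saddle amplifies it geometrically, so only the logarithm of its size matters.

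This picture is not a proof in higher dimensions. Curved hypersurfaces can contain many lines, $f$ might cancel the bending caused by $p$, and the current iterate already depends on $p$. We address these difficulties with an estimate that holds at all points simultaneously.

### 3.2 Warm-up: neither change is enough alone

Suppose the step sizes in $I$ are fixed in advance. Then each nondegenerate saddle with a positive Hessian eigenvalue attracts some non-stationary points arbitrarily close to it, whatever the perturbation. This is the Hadamard–Perron theorem [19, Theorem 6.2.8].

Suppose instead that $f$ is a nondegenerate indefinite quadratic near a saddle and that the perturbation is small and has degree at most two. Then the local stable manifold is affine, and it is invariant for all step sizes in $I$. A theorem about all initial points therefore needs both random step sizes and degree at least three.

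Without the perturbation, random step sizes do not help even when the initial point is random. The next example is a polynomial version of the mechanism of [3].

**Proposition 3.1.** *Let*
$$f_n(z)=\tfrac14\sum_{i=1}^n(1-z_i^2)^2+4\sum_{i=2}^n(1-z_{i-1}^2)^2z_i^2 .$$
*Run gradient descent on $f_n$ from any point of $(0,\frac14]^n$, with any step sizes in $(0,\alpha]$, where $\alpha\le1/40$. Then no iterate with $k<2^{n-1}/(3\alpha)$ satisfies both $\|\nabla f_n\|\le1/64$ and $\nabla^2f_n\succeq-\frac18\mathbf I$.*

*Proof.* With the conventions $z_0=1$ and $z_{n+1}=0$, a step of size $s$ multiplies $z_i$ by $1+sm_i$, where
$$m_i=(1-z_i^2)(1+16z_{i+1}^2)-8(1-z_{i-1}^2)^2 .$$
The cube $(0,1)^n$ is invariant. Let $t_i$ be the first time that $z_i>\frac12$, and let $S_i=\sum_{k<t_i}\alpha_k$.

By induction on time, before $t_{i-1}$ every $j\ge i$ has $z_j\le\frac14$ and $m_j\le-\frac52$. Before $t_i$ we have $m_i\le2$. If $t_n$ is finite, it follows that $S_1\ge\frac12\log2>\frac13$ and $2(S_i-S_{i-1})\ge\frac52S_{i-1}$. Hence $t_n\ge2^{n-1}/(3\alpha)$.

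Consider an iterate before $t_n$ with $\|\nabla f_n\|\le1/64$, and let $i$ be the least index with $z_i\le\frac12$. For $j<i$ we have $|m_j|\le1/32$, so $1-z_j^2\le\frac1{32}+8(1-z_{j-1}^2)^2$. By induction, $1-z_j^2\le1/16$ for these $j$. Therefore
$$\partial_i^2f_n=(3z_i^2-1)(1+16z_{i+1}^2)+8(1-z_{i-1}^2)^2\le-\tfrac14+\tfrac1{32}<-\tfrac18.\qquad∎$$

After rescaling, $f_n$ satisfies A1 and A2 with parameters polynomial in $n$. Theorem 3.9 shows that an exponentially small quartic perturbation makes its running time polynomial.

### 3.3 Informal statement of the main result

**Theorem (informal).** *Under A1–A4, all perturbations outside a set of probability $\delta$ have the following property. From every non-stationary $x_0\in\mathcal D$, with high probability over the step sizes, the iteration (2.1) reaches an $\epsilon$-second-order stationary point within*
$$\frac{\Delta}{\alpha\epsilon^2}\cdot\mathrm{poly}\big(n,\Lambda,\ell(x_0),\log\epsilon^{-1}\big)$$
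*iterations.*

### 3.4 Overview of the proof

1. A random quartic randomizes the gradient and Hessian jointly at any two distinct points (Lemma 3.2).
2. If varying the step size at a point fails to move the trajectory across a given hyperplane, the gradient and Hessian there satisfy $n$ conditions (Lemma 3.3).
3. Two consecutive failures impose $2n$ conditions, while a point and a hyperplane through it have only $2n-1$ parameters. The spare condition pays for a union bound (Theorem 3.5).
4. Hence, after $\mathcal O(n)$ steps, the map from step sizes to the iterate has full rank, quantitatively (Lemma 3.6).
5. Two trajectories separated along an unstable direction cannot both stay near a saddle (Lemma 3.7). This gives the exit time, and descent gives the global bound.

### 3.5 Analysis of the trajectories

Let $J_x=(g(x),H(x))$. We regard it as a vector in $\mathbb R^{D}$, $D=n+n(n+1)/2$, using the upper triangular entries of the Hessian.

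**Lemma 3.2.** *Let $(\xi_\mu)$ be standard Gaussian, without conditioning. Let $x\in\mathcal B_{2R}$ and $0<h\le1$. Then $J_x$ has density at most $(\sigma h)^{-Cn^2}$. The same bound holds for the conditional density of $J_y$ given $J_x$, whenever $y\in\mathcal B_{2R}$ is determined by $J_x$ and $\|y-x\|\ge h$.*

For a unit vector $\psi$ and $\eta>0$, let $\mathcal Z(\psi,\eta)\subset\mathbb R^D$ be the set of pairs $(g,H)$ with $\|g\|\le4R$ and $\|H\|\le2$ such that
$$|\langle(\mathbf I-sH)^{-1}\psi,g\rangle|\le\eta$$
for all $s$ in a subset of $I$ of measure at least $|I|/4$.

**Lemma 3.3.** *The Lebesgue measure of $\mathcal Z(\psi,\eta)$ is at most $e^{Cn^2\Lambda}\,\eta^{\,n-1/4}$.*

Both lemmas are proved in Appendix A. The exponent in Lemma 3.3 matters, because the union bound needs it to exceed $n-\frac12$.

A hyperplane with normal $\psi$ at $x$ is carried by the linearized step to the hyperplane with normal $\psi^s=(\mathbf I-sH(x))^{-1}\psi$ at $x^s$. For two consecutive step sizes $s,t\in I$, define
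$$r_0=\langle\psi^s,g(x)\rangle,\qquad r_1=\big\langle(\mathbf I-tH(x^s))^{-1}\psi^s,\ g(x^s)\big\rangle .$$
These measure how fast the trajectory crosses the transported hyperplane as $s$ and $t$ vary.

**Definition 3.4.** The perturbation $p$ is **good** if, for every $x\in\mathcal B_R$ with $g(x)\ne0$ and every unit vector $\psi$,
$$\mathbb P_{s,t}\Big\{\max(|r_0|,|r_1|)>e^{-C_0n^2(\Lambda+\ell(x))}\Big\}\ge\frac12.\tag{3.1}$$
Here $s,t$ are independent and uniform on $I$, and $C_0$ is the absolute constant of the next theorem.

**Theorem 3.5.** *There is an absolute constant $C_0$ such that, under A1–A4, the perturbation is good with probability at least $1-\delta$.*

The proof is in Appendix B. From now on a good $p$ is fixed, and probabilities refer only to the step sizes.

**Lemma 3.6.** *Let $p$ be good, $x_0\in\mathcal D$, $g(x_0)\ne0$ and $\rho\in(0,1)$. Put $m=2\lceil8(n+\log(2/\rho))\rceil$, and let $X:I^m\to\mathbb R^n$ map $(\alpha_0,\dots,\alpha_{m-1})$ to $x_m$. Then its derivative $DX$ is $C^mR^2$-Lipschitz. With probability at least $1-\rho/2$, the $n$-th singular value of $DX$ is at least*
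$$\nu=e^{-Cn^3(\Lambda+\ell(x_0)+m)}.$$

Let $\bar x$ be $(\gamma,\zeta)$-unstable, and let $\mathcal E_{US}$ be the span of the eigenvectors of $H(\bar x)$ with eigenvalues at most $-\gamma$. Write $d=d^{us}+d^{\perp}$ for the decomposition along $\mathcal E_{US}\oplus\mathcal E_{US}^\perp$.

**Lemma 3.7.** *Let $x_k$ and $x_k'$ be trajectories in $\mathcal D$ with the same step sizes. Suppose both lie in $\mathcal B_{\zeta/6}(\bar x)$ for $0\le k\le K$, and put $d_k=x_k'-x_k$. If $\|d_0^{\perp}\|\le\|d_0^{us}\|$, then $\|d_0^{us}\|\le e^{-\alpha\gamma K/8}$.*

**Theorem 3.8 (Exit time).** *Assume A1–A4, and let $p$ be good. Let $\bar x$ be $(\gamma,\zeta)$-unstable, $0<\epsilon\le\zeta/6$ and $\rho\in(0,1)$. For every $x_0\in\mathcal D$ with $g(x_0)\ne0$, the exit time from $\mathcal B_\epsilon(\bar x)$ satisfies*
$$K_{exit}\le\frac{Cn^3}{\alpha\gamma}\Big(n+\Lambda+\ell(x_0)+\log\frac1\rho\Big)\tag{3.2}$$
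*with probability at least $1-\rho$.*

*In particular, let $x^*\in\mathcal B_R$ be a saddle point of $F$ whose Hessian eigenvalues have modulus at least $\beta$, and let $\epsilon\le\beta/6$. For every $x_0\in\mathcal D$ with $\|x_0-x^*\|=\epsilon$, with probability at least $1-\rho$,*
$$K_{exit}\le\frac{Cn^3}{\alpha\beta}\Big(n+\Lambda+\log\frac1{\epsilon\rho}\Big).\tag{3.3}$$

Lemmas 3.6 and 3.7 and Theorem 3.8 are proved in Appendix C. The bound (3.2) depends on the past of a trajectory only through the size of its current gradient. This is why delays do not compound from one saddle to the next.

**Theorem 3.9 (Global bound).** *Assume A1–A4, and let $p$ be good. Let $\epsilon,\rho\in(0,1)$, let $x_0\in\mathcal D$ with $g(x_0)\neq0$, and put $\Gamma=\Lambda+\ell(x_0)+\log\frac1{\epsilon\rho}$. With probability at least $1-\rho$, some iterate $x_k$ with*
$$k\le\frac{C\,\Delta\,n^8(n+\Gamma)^2}{\alpha\,\epsilon^2}\tag{3.4}$$
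*is $\epsilon$-second-order stationary for $F$. If $\sigma\le\sigma_0\epsilon$, this iterate also satisfies $\|\nabla f\|\le2\epsilon$ and $\nabla^2f\succeq-2\sqrt\epsilon\,\mathbf I$.*

**Corollary 3.10 (Strict-saddle functions).** *In the setting of Theorem 3.9, let $\epsilon_0>0$ and $0<\beta\le\frac12$. Suppose that $|\lambda_{\min}(\nabla^2f(x))|\ge2\beta$ whenever $x\in\mathcal B_R$ and $\|\nabla f(x)\|\le2\epsilon_0$. Let $\sigma\le\sigma_0\min\{\epsilon_0,\beta\}$, and let $K$ be the integer part of the bound (3.4) for $\epsilon=\min\{\epsilon_0,\beta^2/16\}$. Then, with probability at least $1-\rho$, the iterates converge to a strict local minimizer $x_\infty$ of $F$, and*
$$\|x_{K+j}-x_\infty\|\le(1-\alpha\beta/4)^j\qquad\text{for all }j\ge0 .$$

Both are proved in Appendix D.

**Remark 3.11.** Suppose $x_0$ is chosen before $p$. Without the conditioning in A3, the first coordinate of $g(x_0)$ is Gaussian with variance at least $\sigma^2$. So under A3, $\|g(x_0)\|\ge\sigma\delta$ with probability at least $1-2\delta$, and then $\ell(x_0)\le\Lambda$. The initial point may therefore be a saddle of $f$ itself.

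### 3.6 Comparison with exit times under a boundary condition

In the original units, the exact analysis in [1, Section 3.2] asks for an unstable projection of order at least $M\epsilon^2/\beta$. The perturbative analysis in the same paper treats approximate trajectories of locally analytic functions, and its boundary condition involves the gaps between Hessian eigenvalues. When these conditions hold, the resulting bounds have no polynomial factor in $n$ and are smaller than (3.3).

The bound (3.3) pays that factor, and needs A3 and A4. In return it covers boundary points with no unstable projection at all, and points on the stable manifold of the constant-step method. The general form (3.2) also covers degenerate saddles. It can therefore be applied at every saddle that a trajectory meets, which a conditional bound cannot.

## 4. Conclusion

For smooth functions with a bounded sublevel set, one small random quartic perturbation and slightly random step sizes make gradient descent a polynomial-time method for finding approximate second-order stationary points. The trajectory needs no injected vector noise, no curvature test and no boundary condition.

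Three questions remain open. Degree four suffices and degree two does not, but we do not settle degree three. The powers of $n$ come from crude estimates and are unlikely to be sharp. Finally, we do not know whether a random initial point can replace the random step sizes under a perturbation of bounded degree.

## Appendix A. Proofs of Lemmas 3.2 and 3.3

### A.1 Proof of Lemma 3.2

First let $y$ be deterministic. We construct a quartic with any prescribed gradients and Hessians at $x$ and $y$. A quadratic matches the data at $x$. It remains to match arbitrary data at $y$ by a quartic whose gradient and Hessian vanish at $x$.

Put $d=\|y-x\|\in[h,4R]$ and $e=(y-x)/d$. Write a general point as $x+tde+v$ with $v\perp e$. Take
$$q=A(t)+\langle B(t),v\rangle+\tfrac t2\langle v,Qv\rangle,\qquad A(t)=a_0t^3+a_1t^4,\quad B(t)=b_0t^2+b_1t^3,$$
where $b_0,b_1\in e^\perp$ and $Q$ is symmetric on $e^\perp$. Every term has degree three or four in $(t,v)$, so the gradient and Hessian of $q$ vanish at $x$.

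At $y$, the gradient has components $A'(1)/d$ and $B(1)$. The Hessian has blocks $A''(1)/d^2$, $B'(1)/d$ and $Q$. These can be prescribed freely, because both of the following linear maps are invertible:
$$(a_0,a_1)\mapsto(3a_0+4a_1,\ 6a_0+12a_1),\qquad (b_0,b_1)\mapsto(b_0+b_1,\ 2b_0+3b_1).$$
For data of unit norm, expanding in monomials gives a coefficient vector of norm at most $B_0=(2nR/h)^C$.

Thus the linear map from coefficients to the data at $x$ and $y$ has a right inverse of norm at most $B_0$. The Gaussian vector $(J_x,J_y)$ therefore has covariance at least $(\sigma/B_0)^2\mathbf I$. The same lower bound holds for the covariance of $J_x$. It also holds for the Schur complement, which is the conditional covariance of $J_y$. Both densities are at most $(B_0/\sigma)^D\le(\sigma h)^{-Cn^2}$.

Finally, $\xi-\mathbb E[\xi\mid J_x]$ is independent of $J_x$. So the conditional bound remains valid when $y$ is a function of $J_x$. ∎

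### A.2 Proof of Lemma 3.3

Fix $H$ with $\|H\|\le2$, and consider
$$N(s)=\det(\mathbf I-sH)\,\langle(\mathbf I-sH)^{-1}\psi,g\rangle .$$
This is a polynomial in $s$ of degree at most $n-1$. If $(g,H)\in\mathcal Z(\psi,\eta)$, then $|N|\le2^n\eta$ on a subset of $[0,1]$ of measure at least $w\alpha/4$. That subset contains $n$ points at mutual distances at least $w\alpha/(8n)$. Lagrange interpolation at these points shows that every coefficient of $N$ is at most $e^{Cn\Lambda}\eta$ in modulus.

As power series, $N(s)=\det(\mathbf I-sH)\sum_{k\ge0}s^k\langle H^k\psi,g\rangle$, and the determinant has constant term $1$. The $n$ coefficients of $N$ are therefore obtained from $(\langle H^k\psi,g\rangle)_{k<n}$ by a triangular matrix with unit diagonal. Hence the linear map from $g$ to these coefficients has determinant
$$\mathcal K(H)=\det[\psi,H\psi,\dots,H^{n-1}\psi].$$
With $\theta=1-\frac1{4n}$, the section of $\mathcal Z(\psi,\eta)$ over $H$ has volume at most
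$$\min\Big\{(8R)^n,\ \frac{e^{Cn^2\Lambda}\eta^n}{|\mathcal K(H)|}\Big\}\le e^{Cn^2\Lambda}\,\eta^{n\theta}\,|\mathcal K(H)|^{-\theta}.\tag{A.1}$$

To integrate over $H$, let $W$ be a random symmetric matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Its density is at least $C^{-n^2}$ on $\{\|H\|\le2\}$. Its law is orthogonally invariant, so we may take $\psi=e_1$.

We use the tridiagonal model of Trotter [20] (see also [21]). It states that $W$ is conjugate, by an orthogonal matrix fixing $e_1$, to a tridiagonal matrix whose off-diagonal entries are independent and distributed as $\chi_{n-1},\dots,\chi_1$. For a tridiagonal matrix, the matrix defining $\mathcal K$ is triangular. So $|\mathcal K(W)|$ has the law of $\prod_{k=1}^{n-1}\chi_k^{\,k}$, with independent factors. In terms of Euler's gamma function,
$$\mathbb E\,\chi_k^{-\theta k}=2^{-\theta k/2}\,\frac{\Gamma(k/(8n))}{\Gamma(k/2)}\le10n .$$
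Therefore $\int_{\|H\|\le2}|\mathcal K(H)|^{-\theta}\,dH\le C^{n^2}(10n)^n$. Since $n\theta=n-\frac14$, integrating (A.1) proves the lemma. ∎

## Appendix B. Proof of Theorem 3.5

For each integer $j\ge1$, put $\eta_j=e^{-C_1n^2(\Lambda+j)}$, where $C_1$ is a large constant chosen below. Say that $p$ *fails at level $j$* if there are $x\in\mathcal B_R$ with $\|g(x)\|\ge e^{-j}$ and a unit vector $\psi$ such that
$$\mathbb P_{s,t}\{\max(|r_0|,|r_1|)\le\eta_j\}>\tfrac12 .$$
If $p$ fails at no level, then (3.1) holds with $C_0=2C_1$: take $j=\max\{1,\lceil\ell(x)\rceil\}$. Fix $j$ and write $\eta=\eta_j$.

**Reduction to a net.** By Proposition 2.1, $r_0$ and $r_1$ are $CR$-Lipschitz in $(x,\psi)$, uniformly in $s$, $t$ and $p$. Choose a deterministic net of $\mathcal B_R\times\mathbb S^{n-1}$ with mesh $\eta/(CR)$. This product has dimension $2n-1$, so the net can be chosen with at most
$$e^{Cn\Lambda}\,\eta^{-(2n-1)}\tag{B.1}$$
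points. If $p$ fails at level $j$, some point $(x,\psi)$ of the net satisfies
$$\|g(x)\|\ge\tfrac12e^{-j}\quad\text{and}\quad\mathbb P_{s,t}\{\max(|r_0|,|r_1|)\le2\eta\}>\tfrac12.\tag{B.2}$$

**One point of the net.** Fix $(x,\psi)$. For $s\in I$, let $E_s$ be the event, depending only on $p$, that
$$\tfrac12e^{-j}\le\|g(x)\|\le3R,\qquad J_x\in\mathcal Z(\psi,2\eta),\qquad J_{x^s}\in\mathcal Z\big(\psi^s/\|\psi^s\|,\,3\eta\big).$$

Suppose (B.2) holds. Let $S$ be the set of $s\in I$ for which $|r_0|\le2\eta$ and $\mathbb P_t\{|r_1|\le2\eta\}\ge\frac14$. Then $\frac12<|S|/|I|+\frac14$, so $|S|\ge|I|/4$. This gives $J_x\in\mathcal Z(\psi,2\eta)$. Since $\|\psi^s\|\ge\frac23$, the event $E_s$ holds for every $s\in S$. Fubini's theorem and Markov's inequality now give
$$\mathbb P_p\{\text{(B.2) holds}\}\le4\sup_{s\in I}\mathbb P_p(E_s).$$

To bound $\mathbb P_p(E_s)$, drop the conditioning in A3, at the cost of a factor $2$. The first two conditions in $E_s$ depend only on $J_x$. The point $x^s$ and the vector $\psi^s$ are also determined by $J_x$. Under the first condition, $x^s\in\mathcal B_{2R}$ and $\|x^s-x\|\ge h:=\alpha e^{-j}/4$.

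Apply Lemmas 3.2 and 3.3 first to $J_{x^s}$ given $J_x$, and then to $J_x$. We obtain
$$\mathbb P_p(E_s)\le2\Big((\sigma h)^{-Cn^2}e^{Cn^2\Lambda}(3\eta)^{n-1/4}\Big)^2\le e^{Cn^2(\Lambda+j)}\,\eta^{2n-1/2}.\tag{B.3}$$

**The union bound.** By (B.1) and (B.3), failure at level $j$ has probability at most $e^{Cn^2(\Lambda+j)}\eta_j^{1/2}$, where $C$ does not depend on $C_1$. For large $C_1$ this is at most $e^{-\Lambda-j}\le\delta e^{-j}$. Summing over $j\ge1$ completes the proof. ∎

## Appendix C. The exit time

### C.1 Proof of Lemma 3.6

Write $g_k=g(x_k)$, $A_k=\mathbf I-\alpha_kH(x_k)$ and $P_k=A_{k-1}\cdots A_0$, with $P_0=\mathbf I$. By the chain rule,
$$\frac{\partial X}{\partial\alpha_k}=-A_{m-1}\cdots A_{k+1}\,g_k=-P_mc_k,\qquad c_k:=P_{k+1}^{-1}g_k .\tag{C.1}$$
The same formula shows that each $x_k$ with $k\le m$ is $C^mR$-Lipschitz in the step sizes. Hence so are $A_k$ and $g_k$, and (C.1) shows that $DX$ is $C^mR^2$-Lipschitz.

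Group the steps into $m/2$ consecutive pairs. We select vectors among the $c_k$, at most one from each pair. Before the pair $(\alpha_k,\alpha_{k+1})$, let $V$ be the span of the vectors already selected. If $V=\mathbb R^n$, count the pair as a success and select nothing.

Otherwise choose a unit vector $\varphi\perp V$, measurably in $\alpha_0,\dots,\alpha_{k-1}$, and put $\tilde\psi=P_k^{-T}\varphi$. Then $\|\tilde\psi\|\ge2^{-m}$. Since each $A_i$ is symmetric,
$$\langle\varphi,c_k\rangle=\|\tilde\psi\|\,r_0,\qquad\langle\varphi,c_{k+1}\rangle=\|\tilde\psi\|\,r_1,$$
where $r_0,r_1$ are evaluated at $x=x_k$, $\psi=\tilde\psi/\|\tilde\psi\|$ and $(s,t)=(\alpha_k,\alpha_{k+1})$.

By (2.2), $\ell(x_k)\le\ell(x_0)+m$. So (3.1) shows that, with conditional probability at least $\frac12$, one of $c_k,c_{k+1}$ has distance at least
$$d_*=2^{-m}e^{-C_0n^2(\Lambda+\ell(x_0)+m)}$$
from $V$. In that case select such a vector and count a success.

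The number of successes stochastically dominates a $\mathrm{Bin}(m/2,\frac12)$ variable. By Hoeffding's inequality, it is at least $m/8\ge n$ except with probability $e^{-m/16}\le\rho/2$.

When this happens, the $n$ selected vectors form a matrix whose determinant has modulus at least $d_*^n$ and whose norm is at most $3R\,2^m\sqrt n$. Its least singular value is at least $d_*^n(3R\,2^m\sqrt n)^{-(n-1)}$. Multiplication by $P_m$ loses at most a factor $2^m$. Adding the remaining columns cannot decrease the $n$-th singular value. ∎

### C.2 Proof of Lemma 3.7

With $s=\alpha_k$, we have $d_{k+1}=(\mathbf I-sH(\bar x)-sE_k)d_k$, where $\|E_k\|\le\zeta/3$ because $H$ is $2$-Lipschitz. If $\|d_k^\perp\|\le\|d_k^{us}\|$, then $\|E_kd_k\|\le\frac\zeta2\|d_k^{us}\|$. Therefore
$$\|d_{k+1}^{us}\|\ge\big(1+s\gamma-\tfrac{s\zeta}2\big)\|d_k^{us}\|,\qquad\|d_{k+1}^\perp\|\le\big(1+s(\gamma-\zeta)+\tfrac{s\zeta}2\big)\|d_k^{us}\| .$$
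The two factors are equal, so the inequality $\|d^\perp\|\le\|d^{us}\|$ persists. Each step multiplies $\|d^{us}\|$ by at least $1+\alpha\gamma/4\ge e^{\alpha\gamma/8}$. Finally, $\|d_K^{us}\|\le\zeta/3\le1$. ∎

### C.3 Proof of Theorem 3.8

Take $m$, $X$ and $\nu$ from Lemma 3.6, and condition on all $\alpha_k$ with $k\ge m$. Call $\omega\in I^m$ *stuck* if its trajectory lies in $\mathcal B_{\zeta/6}(\bar x)$ at all times $m,\dots,m+K$.

Divide $I^m$ into equal cubes of side $b$, so small that $DX$ varies by at most $\nu/10$ on each. By Lemma 3.6 we can arrange that
$$\log(1/b)\le\log(1/\nu)+C(m+\Lambda).$$
Call a cube *regular* if it contains a point $\omega^*$ at which the $n$-th singular value of $DX$ is at least $\nu$. The other cubes have total probability at most $\rho/2$.

Fix a regular cube and a unit vector $v\in\mathcal E_{US}$. There is a unit vector $e\in\mathbb R^m$ with $DX(\omega^*)e=av$ and $a\ge\nu$. If $\omega$ and $\omega+te$ both lie in the cube, then
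$$d:=X(\omega+te)-X(\omega)=t(av+u),\qquad\|u\|\le\nu/10 .$$
Thus $\|d^\perp\|\le\|d^{us}\|$ and $\|d^{us}\|\ge|t|\nu/2$. If both points are stuck, Lemma 3.7, applied from time $m$, gives
$$|t|\le\tau:=2\nu^{-1}e^{-\alpha\gamma K/8}.$$

So every line parallel to $e$ meets the stuck part of the cube in a set of length at most $\tau$. The projection of the cube on $e^\perp$ has volume $b^{m-1}\|e\|_1\le\sqrt m\,b^{m-1}$. The stuck fraction of the cube is therefore at most $\tau\sqrt m/b$. This is at most $\rho/2$ for
$$K=\Big\lceil\frac8{\alpha\gamma}\log\frac{4\sqrt m}{\rho\,\nu\,b}\Big\rceil .$$
Hence $K_{exit}\le m+K$ with probability at least $1-\rho$. Substituting the values of $m$ and $\nu$ gives (3.2).

For (3.3), take $\gamma=\zeta=\beta$. On the sphere of radius $\epsilon\le\beta/6$ we have $\|g(x_0)\|\ge\beta\epsilon-\epsilon^2\ge\epsilon^2$. So $\ell(x_0)\le2\log(1/\epsilon)$. ∎

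## Appendix D. The global bound

### D.1 Proof of Theorem 3.9

For a large absolute constant $C_2$, put
$$r=\frac{\sqrt\epsilon}{12n},\qquad T=\Big\lceil\frac{C_2n^3(n+\Gamma)}{\alpha\sqrt\epsilon}\Big\rceil,\qquad g_*=\min\Big\{\|g_0\|,\ \frac\epsilon2,\ \frac r{4\alpha T}\Big\},\qquad N=\frac{8\alpha T\Delta}{r^2}.$$
We divide the trajectory into phases. Each begins at a stopping time $k$ with $\|g_k\|\ge g_*$, and the first begins at $k=0$. If $x_k$ is $\epsilon$-second-order stationary, we stop. Otherwise the phase is of one of two kinds.

**Short phases.** If $\|g_k\|>\epsilon$, the phase consists of one step. By (2.2), it lowers $F$ by at least $\alpha\epsilon^2/4$ and ends with gradient norm at least $\epsilon/2\ge g_*$. There are at most $4\Delta/(\alpha\epsilon^2)$ short phases.

**Long phases.** Otherwise $\lambda_{\min}(H(x_k))<-\sqrt\epsilon$. The phase ends at the first time $k'$ at which
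$$\sum_{k\le i<k'}\|g_i\|^2\,\mathbf 1\{\|g_i\|\ge2g_*\}\ \ge\ \frac{r^2}{2\alpha^2T}.\tag{D.1}$$
The last term of this sum is nonzero, so $\|g_{k'}\|\ge g_*$ by (2.2). A completed long phase lowers $F$ by at least $r^2/(8\alpha T)$. Hence at most $N+1$ long phases begin.

We next bound the length of a long phase. By Proposition 2.2, $x_k$ is $(\gamma,6r)$-unstable with $\gamma\ge\sqrt\epsilon/2$. Apply Theorem 3.8, conditionally on the past, with center and initial point $x_k$ and with failure probability $\rho/(N+1)$. Since $\Delta\le2R^2$,
$$\log\frac1{g_*}+\log\frac{N+1}\rho\le C(\Gamma+\log T)\le C(\Gamma+\log C_2).$$
So the bound (3.2) is at most $T$ when $C_2$ is large. With probability at least $1-\rho/(N+1)$, the trajectory therefore leaves $\mathcal B_r(x_k)$ within $T$ steps.

In that case $\alpha\sum_{k\le i<k+T}\|g_i\|\ge r$. By the Cauchy–Schwarz inequality, $\sum_{k\le i<k+T}\|g_i\|^2\ge r^2/(\alpha^2T)$. The terms with $\|g_i\|<2g_*$ contribute at most $4Tg_*^2\le r^2/(4\alpha^2T)$. So (D.1) holds by time $k+T$.

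By a union bound, with probability at least $1-\rho$ every long phase lasts at most $T$ steps. The procedure then stops within
$$\frac{4\Delta}{\alpha\epsilon^2}+(N+1)T\le\frac{C\Delta n^8(n+\Gamma)^2}{\alpha\epsilon^2}$$
steps. The statement about $f$ follows from part 1 of Proposition 2.1. ∎

### D.2 Proof of Corollary 3.10

Let $x_k$, with $k\le K$, be the iterate given by Theorem 3.9. Then $\|\nabla f(x_k)\|\le2\epsilon_0$, so $|\lambda_{\min}(H(x_k))|\ge\beta$. Since $\lambda_{\min}(H(x_k))\ge-\sqrt\epsilon\ge-\beta/4$, we get $H(x_k)\succeq\beta\mathbf I$. Hence $H\succeq\frac\beta2\mathbf I$ on $\mathcal B_{\beta/4}(x_k)$.

While the trajectory stays in this ball, each step multiplies the gradient norm by at most $1-\alpha\beta/4$. The total length of the steps is then at most $4\epsilon/\beta\le\beta/4$, so by induction the trajectory never leaves the ball. It converges to a stationary point $x_\infty$ with positive definite Hessian. Summing the remaining steps gives $\|x_{k+j}-x_\infty\|\le\frac\beta4(1-\alpha\beta/4)^j$, which implies the claim. ∎
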